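\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumption*}{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{\textbf{Mirror Descent up to Curl: The Mirror Identity Beyond Hessian Metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gunasekar, Woodworth and Srebro showed that freezing the gradient, but not the metric, in Riemannian Gradient Flow yields Mirror Descent when the metric tensor is a Hessian. We extend their theorem to metrics that are \emph{not} Hessians. On convex objectives, the identity that defines Mirror Descent survives up to an error governed by the curl of the metric, and we find the worst-case size of this error up to a constant. This gives a dimension-free $\sqrt{\log K/K}$ rate for nonsmooth stochastic convex optimization. We show that the logarithm and the dependence on the curl are both necessary, and that Natural Gradient Descent has no such guarantee.
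\end{abstract}

\section{Introduction}

Mirror Descent \citep{nemirovsky,beck} with potential $\psi$, stepsize $\eta$ and gradients $g_k$ is characterized by a conservation law, which we call the \emph{mirror identity}:
\begin{equation}\label{eq:mirror}
\nabla\psi(w_b)-\nabla\psi(w_a)+\eta\sum_{k=a}^{b-1}g_k=0\qquad\text{for all }a<b.
\end{equation}
The main theorem of \citet{gws} states that a partial discretization of Riemannian Gradient Flow satisfies \eqref{eq:mirror} when the metric tensor is $H=\nabla^2\psi$. The discretization makes sense for any $H$, and they proposed it, under the name Mirrorless Mirror Descent, as the extension of Mirror Descent to general geometries. Their theorem does not say whether this extension still behaves like Mirror Descent. There is reason for doubt: without a Hessian structure, a closely related method has linear regret \citep{barakat}.

In this paper we prove a mirror identity for general metrics (Section~\ref{sec:main}). Its error is proportional to the \emph{curl} $\tau$ of the metric, which vanishes exactly for Hessians. Over $N$ steps with gradients of size $G$, the error can be of order $\tau(\eta GN)^2$. Our main result is that on a fixed convex objective it is at most of order
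\[
\tau\,\eta N\,\big(\text{oscillation of the objective over these steps}+\eta G^2\log K\big),
\]
where $K$ is the horizon. This holds in any dimension and any norm, without smoothness of the objective, and with stochastic gradients. Both terms are attained (Section~\ref{sec:tight}).

We then determine what the missing potential costs in optimization (Section~\ref{sec:conv}). For well-conditioned metrics and a level set of radius $R\ge1/\tau$, Mirrorless Mirror Descent with the best constant stepsize reaches a small error $\epsilon$ in order $\tau R\,(GR/\epsilon)^2\log(GR/\epsilon)$ steps, and in the worst case no fewer. Classical Mirror Descent needs order $(GR/\epsilon)^2$.

\subsection{Background: Mirrorless Mirror Descent}

Let $H$ be a $C^1$ map from $\R^d$ to the symmetric positive definite matrices. Given $w_0$, a stepsize $\eta$ and vectors $g_k$, Mirrorless Mirror Descent follows the continuous path
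\begin{equation}\label{eq:mmd}\tag{MMD}
\dot w(t)=-H(w(t))^{-1}g_k\quad\text{for }t\in(k\eta,(k+1)\eta),\qquad w_k:=w(k\eta).
\end{equation}
Natural Gradient Descent \citep{amari} freezes the metric as well:
\begin{equation}\label{eq:ngd}\tag{NGD}
w_{k+1}=w_k-\eta H(w_k)^{-1}g_k.
\end{equation}

\subsection{Background: The Curl of a Metric Tensor}

Write $\partial_v$ for the derivative in direction $v$. The curl of $H$ at $w$ is the bilinear map
\[
T_w(v,v')=(\partial_vH(w))\,v'-(\partial_{v'}H(w))\,v.
\]
By Poincar\'e's lemma, $H$ is a Hessian if and only if $T\equiv0$ \citep[Section 2.4]{gws}. Fix a norm $\nrm\cdot$ on $\R^d$ with dual norm $\nrm\cdot_*$. Unless stated otherwise, we assume the following.

\begin{assumption*}
For all $w,v,v'$,
\[
\ip{H(w)v}{v}\ge\nrm v^2\qquad\text{and}\qquad\nrm{T_w(v,v')}_*\le\tau\nrm v\nrm{v'}.
\]
The objective $F:\R^d\to\R$ is convex and $G$-Lipschitz, and $w_0$ is deterministic. For a filtration $(\mathcal F_k)$, each $g_k$ is $\mathcal F_{k+1}$-measurable, $\nrm{g_k}_*\le G$, and $\E[g_k\mid\mathcal F_k]\in\partial F(w_k)$.
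\end{assumption*}

For $\tau=0$ this is the usual setting of Stochastic Mirror Descent with a $1$-strongly convex potential. Only the curl is bounded, and the derivatives of $H$ may be arbitrarily large. Along \eqref{eq:mmd} we have $\nrm{\dot w}^2\le\ip{H\dot w}{\dot w}\le G\nrm{\dot w}$. Hence $\nrm{\dot w}\le G$ and the path exists for all time. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants.

\section{The Mirror Identity Without a Potential}

\subsection{Links and Divergences}

Identity \eqref{eq:mirror} involves only \emph{differences} of the link function, and these can be defined for any metric. With $x_s=x+s(y-x)$, let
\[
\ell(x,y)=\int_0^1H(x_s)(y-x)\,ds,\qquad
J_u(x,y)=\int_0^1\ip{H(x_s)(y-x)}{x_s-u}\,ds,\qquad
D(u,w)=J_u(u,w).
\]
If $H=\nabla^2\psi$, then $\ell(x,y)=\nabla\psi(y)-\nabla\psi(x)$, $D$ is the Bregman divergence, and $J_u(x,y)=D(u,y)-D(u,x)$. In general, $D$ is the canonical divergence of \citet{ay} along straight lines, and $D(u,w)\ge\frac12\nrm{u-w}^2$. Without a potential, $\ell$ and $J_u$ no longer telescope, but they fail to do so only by an area.

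\begin{lemma}\label{lem:tri}
Let $x,y,z$ be within distance $r$ of $u$, and let $A=\frac12\nrm{y-x}\nrm{z-y}$. Then
\[
\nrm{\ell(x,y)+\ell(y,z)-\ell(x,z)}_*\le\tau A,\qquad |J_u(x,y)+J_u(y,z)-J_u(x,z)|\le\tau rA.
\]
\end{lemma}
\begin{proof}
The two expressions are the integrals of the $1$-forms $H(w)\,dw$ and $\ip{H(w)\,dw}{w-u}$ around the triangle. The exterior derivative of the first is $T_w$. That of the second is $\ip{T_w(\cdot,\cdot)}{w-u}$, because $H$ is symmetric. Apply Stokes' theorem with the parametrization $x+s(y-x)+t(z-y)$, $0\le t\le s\le1$.
\end{proof}

\subsection{The General Identity}\label{sec:main}

For $a<b$, define the error in the mirror identity and the oscillation of the objective by
\[
E_{a,b}=\ell(w_a,w_b)+\eta\sum_{k=a}^{b-1}g_k,\qquad\osc_{a,b}=\max_{a\le k<b}F(w_k)-\min_{a\le k<b}F(w_k).
\]
Throughout, $K\ge1$ is a horizon, $\delta\in(0,1)$, and $\Lambda=\log(8K^2/\delta)$. Note that $\Lambda\ge\max\{2,\log_2(2K)\}$.

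\begin{theorem}\label{thm:main}
Consider the iterates of \eqref{eq:mmd}.
\begin{enumerate}
\item[(a)] For any $C^1$ metric and any vectors $g_k$ for which the path exists,
\[
E_{a,b}=\int_{a\eta}^{b\eta}\!\!\int_0^1 s\;T_{w_a+s(w(t)-w_a)}\big(\dot w(t),\,w(t)-w_a\big)\,ds\,dt.
\]
Under the Assumptions, it follows that $\nrm{E_{a,b}}_*\le\frac\tau4\eta^2G^2(b-a)^2$.
\item[(b)] Let $S_{a,b}=\eta(b-a)\max\{\osc_{a,b},\,\eta G^2\Lambda\}$. Under the Assumptions, with probability at least $1-\delta$,
\[
\nrm{E_{a,b}}_*\le12\,\tau S_{a,b}\qquad\text{for all }0\le a<b\le K\text{ with }\tau^2S_{a,b}\le10^{-6}.
\]
\item[(c)] If also $\ip{H(w)v}{v}\le\beta\nrm v^2$ for all $w,v$, then on the same event $\nrm{E_{a,b}}_*\lesssim\beta\tau S_{a,b}$ for all $0\le a<b\le K$.
\end{enumerate}
\end{theorem}

When $T\equiv0$, part (a) is \eqref{eq:mirror}, which is Theorem 1 of \citet{gws} for $C^3$ potentials. Part (a) is the homotopy formula behind Poincar\'e's lemma, and the substance of the theorem is in (b) and (c). By (b), the method obeys the mirror identity for gradients whose average is biased by at most $12\tau\max\{\osc_{a,b},\eta G^2\Lambda\}$. The bias given by (a) grows linearly with the number of steps.

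The idea of the proof is as follows. By Lemma~\ref{lem:tri}, the error is controlled by the area swept out by the iterates. If the error is small, convexity shows that iterates with similar objective values move diffusively, by about $\eta G\sqrt n$ in $n$ steps. A diffusive path sweeps out little area, so the error is indeed small. An induction on the length of the time window removes the circularity.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $x=w_a$, and evaluate integrands at $x+s(w-x)$. Then
\[
\frac{d}{dt}\ell(x,w)=\int_0^1\big[s(\partial_{\dot w}H)(w-x)+H\dot w\big]ds
=\int_0^1s\,T(\dot w,w-x)\,ds+\int_0^1\frac{d}{ds}[sH]\,\dot w\,ds.
\]
The last integral is $H(w)\dot w=-g_k$. Integrating in $t$ gives the formula. The bound follows from $\nrm{\dot w}\le G$ and $\nrm{w(t)-w_a}\le G(t-a\eta)$.
\end{proof}

For the remaining parts we need four preparations.

\paragraph{Units.} Divide time by $\eta$, points by $\eta G$, gradients by $G$, and $F$ by $\eta G^2$, keeping the value of $H$ at corresponding points. This preserves \eqref{eq:mmd} and the Assumptions, with $\tau$ replaced by $\tau\eta G$, and leaves the claims unchanged. For the rest of this subsection we take $\eta=G=1$, so that $\nrm{w_{k+1}-w_k}\le1$.

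\paragraph{One step.} Let $\xi_k=g_k-\E[g_k\mid\mathcal F_k]$. We have $J_u(x,y)=J_y(x,y)+\ip{\ell(x,y)}{y-u}$ and $J_y(x,y)\le0$. By part (a), $J_u(w_k,w_{k+1})\le\ip{g_k}{u-w_{k+1}}+\frac\tau4\nrm{w_{k+1}-u}$. Convexity then gives
\begin{equation}\label{eq:step}
J_u(w_k,w_{k+1})\le F(u)-F(w_k)+\ip{\xi_k}{u-w_k}+2\qquad\text{whenever }\tau\nrm{w_{k+1}-u}\le1.
\end{equation}

\paragraph{Area.} Delete the interior points of the list $w_a,\dots,w_b$ one at a time, paying $\frac12\nrm{y-x}\nrm{z-y}$ to delete a point $y$ whose current neighbors are $x$ and $z$. Let $A_{a,b}$ be the least total payment, which is zero if $b\le a+1$. By Lemma~\ref{lem:tri},
\begin{equation}\label{eq:area}
\begin{gathered}
\Big\|\sum_{k=a}^{b-1}\ell(w_k,w_{k+1})-\ell(w_a,w_b)\Big\|_*\le\tau A_{a,b},\\
\Big|\sum_{k=a}^{b-1}J_u(w_k,w_{k+1})-J_u(w_a,w_b)\Big|\le\tau A_{a,b}\max_{a\le k\le b}\nrm{w_k-u}.
\end{gathered}
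\end{equation}

\paragraph{Noise.} Fix $a$, $\lambda>0$, and $\mathcal F_k$-measurable vectors $v_k$. Since $|\ip{g_k}{v_k}|\le\nrm{v_k}$, Hoeffding's lemma shows that $\exp\sum_{k=a}^{b-1}\big(\lambda\ip{\xi_k}{v_k}-\frac{\lambda^2}2\nrm{v_k}^2\big)$ is a supermartingale in $b$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:conc}
\sum_{k=a}^{b-1}\ip{\xi_k}{v_k}\le\frac\lambda2\sum_{k=a}^{b-1}\nrm{v_k}^2+\frac\Lambda\lambda\qquad\text{for all }a<b\le K.
\end{equation}
Let $\mathcal E$ be the event that \eqref{eq:conc} holds for all $0\le a<K$ and $1\le n\le K$, with $\lambda=1/n$, for both of the sequences
\[
v_k=w_a-w_k\qquad\text{and}\qquad v_k=v_k^{a,n}:=\frac1n\sum_{m=0}^{n-1}\big(w_{\max\{a,k-m\}}-w_k\big).
\]
A union bound gives $\Pr(\mathcal E)\ge1-\delta/4$. The rest of the argument is deterministic.

\begin{lemma}\label{lem:key}
Suppose $\mathcal E$ holds. Let $0\le a<b\le K$ and $N=b-a$. If $\Theta\ge\max\{\osc_{a,b},\Lambda\}$ and $\tau\sqrt{N\Theta}\le10^{-3}$, then
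\[
\nrm{w_b-w_a}^2\le16N\Theta\qquad\text{and}\qquad A_{a,b}\le11N\Theta.
\]
\end{lemma}
\begin{proof}
We use induction on $N$. The case $N=1$ is immediate, so let $N\ge2$. The hypotheses pass to subintervals with the same $\Theta$, so both bounds hold on every proper subinterval of $[a,b]$. Extend the path by setting $x_i=w_a$ for $i<a$, $x_i=w_i$ for $a\le i\le b$, and $x_i=w_b$ for $i>b$. Define
\[
Q_n=\frac1n\sum_{i\in\mathbb Z}\nrm{x_{i+n}-x_i}^2,\qquad q_n=6n\Theta+8N+352\,\tau\sqrt{n\Theta}\,N\Theta.
\]

\emph{Step 1: $Q_n\le q_n$ for $1\le n<N$.} We use a second induction, on $n$. For $a-n<i<b$, the window $[i,i+n]\cap[a,b]$ has length at most $n<N$. Its points are therefore within $4\sqrt{n\Theta}$ of $x_i$, and its area is at most $11n\Theta$. By \eqref{eq:area} and \eqref{eq:step} with $u=x_i$,
\[
\tfrac12\nrm{x_{i+n}-x_i}^2\le D(x_i,x_{i+n})\le\sum_{k\in[i,i+n)\cap[a,b)}\big(F(x_i)-F(w_k)+\ip{\xi_k}{x_i-w_k}+2\big)+44\tau(n\Theta)^{3/2}.
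\]
Sum over these values of $i$, of which there are fewer than $2N$, and write $i=k-m$ with $0\le m<n$. For each $m$ the objective values telescope:
\[
\sum_{k=a}^{b-1}\big(F(x_{k-m})-F(x_k)\big)=\sum_{k=a-m}^{a-1}F(x_k)-\sum_{k=b-m}^{b-1}F(x_k)\le m\Theta.
\]
After dividing by $n$ we obtain
\[
\tfrac12Q_n\le\tfrac12n\Theta+\sum_{k=a}^{b-1}\ip{\xi_k}{v_k^{a,n}}+2N+88\,\tau\sqrt{n\Theta}\,N\Theta.
\]
By Jensen's inequality and the second induction hypothesis, $\sum_{k=a}^{b-1}\nrm{v_k^{a,n}}^2\le\frac1n\sum_{m=1}^{n-1}mQ_m\le nq_n/2$. So \eqref{eq:conc} bounds the noise term by $q_n/4+n\Theta$. The right-hand side is then at most $q_n/2$, as required.

\emph{Step 2: the area.} Let $2^p$ be the largest power of two strictly below $N$, and fix a shift $s\in\{0,\dots,2^p-1\}$. For $0\le j\le p$, consider the polygonal path through the iterates with indices in $\{a,b\}\cup\big((s+2^j\mathbb Z)\cap(a,b)\big)$. Let $V_j(s)$ be the sum of its squared edge lengths. The average of $V_j(s)$ over $s$ is $Q_{2^j}$.

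Level $0$ is the whole list. Passing from level $j$ to level $j+1$ deletes points no two of which are adjacent, at a cost of at most $V_j(s)/4$. Level $p$ has at most three edges, since $N\le2^{p+1}$. If their lengths are $l_1,l_2,l_3$, deleting the remaining interior points costs at most $\frac12(l_1l_2+(l_1+l_2)l_3)\le V_p(s)/2$. Averaging over $s$ and using Step 1,
\[
A_{a,b}\le\frac12\sum_{j=0}^pq_{2^j}\le6N\Theta+4N\log_2(2N)+176\cdot3.5\,\tau\sqrt{N\Theta}\,N\Theta\le11N\Theta.
\]
Here we used $\sum_j2^j\le2N$, $\sum_j2^{j/2}\le3.5\sqrt N$, and $\log_2(2N)\le\Theta$.

\emph{Step 3: the displacement.} For $a\le k<b$ we know that $\nrm{w_k-w_a}^2\le16(k-a)\Theta$. Thus all of $w_a,\dots,w_b$ are within $5\sqrt{N\Theta}$ of $w_a$. Apply \eqref{eq:area} and \eqref{eq:step} with $u=w_a$, and \eqref{eq:conc} with $\lambda=1/N$:
\[
\tfrac12\nrm{w_b-w_a}^2\le N\Theta+\Big(\frac1{2N}\cdot8N^2\Theta+N\Lambda\Big)+2N+55\,\tau(N\Theta)^{3/2}\le8N\Theta.\qedhere
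\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Work on $\mathcal E$, with $N=b-a$ and $\Theta=\max\{\osc_{a,b},\Lambda\}$, so that $S_{a,b}=N\Theta$. Part (a) for single steps and \eqref{eq:area} give $\nrm{E_{a,b}}_*\le\tau N/4+\tau A_{a,b}$. Lemma~\ref{lem:key} now proves (b).

For (c), note that $\beta\ge1$ and, by Cauchy--Schwarz for $H$, that $\nrm{\ell(x,y)}_*\le\beta\nrm{y-x}$. By (b) we may assume $\tau^2N\Theta>10^{-6}$. Let $n=\lfloor10^{-6}/(\tau^2\Theta)\rfloor<N$. If $n=0$, then $\tau\Theta\ge\tau\sqrt\Theta>10^{-3}$, and the trivial bound $\nrm{E_{a,b}}_*\le(\beta+1)N$ suffices. Otherwise, split $[a,b]$ into $m=\lceil N/n\rceil\lesssim\tau^2N\Theta$ pieces of length at most $n$. By (b), the errors of the pieces add up to at most $12\tau N\Theta$. By Lemma~\ref{lem:key}, the endpoints of each piece are within $1/\tau$ of each other. So $\ell(w_a,w_b)$ and the sum of $\ell$ over the pieces both have dual norm at most $\beta m/\tau\lesssim\beta\tau N\Theta$.
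\end{proof}

\subsection{Is the Error Term Tight?}\label{sec:tight}

The logarithm in Theorem~\ref{thm:main} might seem to come from the union bound or from the dyadic decomposition. In fact it is present even with exact subgradients and zero oscillation.

We use the Euclidean norm and write $w=(x,z)\in\R^n\times\R$. Given $\tau>0$, let $\pi:\R^n\to\R^n$ be a smooth $1$-Lipschitz radial map with $\pi(x)=x$ for $\nrm x\le1/\tau$ and $\nrm{\pi(x)}\le2/\tau$ everywhere. For an antisymmetric matrix $\Omega$ of operator norm at most $1$, put
\begin{equation}\label{eq:heis}
H(x,z)=\begin{bmatrix}2I&\zeta(x)\\\zeta(x)^\top&2\end{bmatrix},\qquad\zeta(x)=\frac\tau2\,\Omega\,\pi(x).
\end{equation}
Since $\nrm\zeta\le1$ and $\zeta$ is $\frac\tau2$-Lipschitz, we have $I\preceq H\preceq3I$ and the curl is at most $\tau$. Antisymmetry gives $\ip{\Omega(x+tv)}{v}=\ip{\Omega x}{v}$. Hence, as long as $\nrm{x+tv}\le1/\tau$,
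\begin{equation}\label{eq:line}
\text{the line }(x+tv,\,z)\text{ solves \eqref{eq:mmd} with the constant gradient }g=-\big(2v,\ \tfrac\tau2\ip{\Omega x}{v}\big).
\end{equation}

\begin{theorem}\label{thm:cycle}
Let $\tau,\eta,G>0$ and let $n\ge2$ satisfy $\tau\eta G\sqrt n\le1$. There are a metric \eqref{eq:heis} and a number $\sigma\asymp\tau\eta G^2\log n$ with the following properties. The function
\[
F(x,z)=\tfrac G2\nrm x_\infty+\sigma|z|
\]
is $G$-Lipschitz. For every $z_0>0$, a run of \eqref{eq:mmd} with exact subgradients from $w_0=(\frac{\eta G}8\one,z_0)$ has period $2n$, and both $z_k$ and $F(w_k)$ are constant along it. Moreover, $\nrm{E_{0,2n}}=2n\eta\sigma$.
\end{theorem}
\begin{proof}
Let $U$ be the signed cyclic shift, $Ue_i=e_{i+1}$ for $i<n$ and $Ue_n=-e_1$, so that $U^{2n}=I$. The constant $M=\sup_{n,t}|\sum_{m=1}^n\sin(mt)/m|$ is finite \citep{zygmund}. Set
\[
\Omega=\frac1{2M}\sum_{m=1}^{n-1}\frac{U^{-m}-U^m}{m}.
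\]
This matrix is antisymmetric and commutes with $U$. Diagonalizing the orthogonal matrix $U$ over $\mathbb C$ shows that $\Omega$ has norm at most $1$. For $1\le m<n$ we have $\ip{U^{-m}\one}{e_1}=1$ and $\ip{U^m\one}{e_1}=-1$. Therefore $\ip{\Omega\one}{e_1}=\frac1M\sum_{m=1}^{n-1}\frac1m$.

Let $h=\eta G/8$, $x_k=hU^k\one$ and $v_k=-\frac G4U^ke_1$. Since $U\one=\one-2e_1$, we have $x_{k+1}=x_k+\eta v_k$. These steps run along edges of the cube $[-h,h]^n$, which lies in the ball of radius $1/\tau$. By \eqref{eq:line}, the points $(x_k,z_0)$ are the iterates of \eqref{eq:mmd} for
\[
g_k=\big(\tfrac G2U^ke_1,\ \sigma\big),\qquad\sigma=-\frac\tau2\ip{\Omega x_k}{v_k}=\frac{\tau\eta G^2}{64M}\sum_{m=1}^{n-1}\frac1m.
\]
We have $\sigma\le\nrm{\zeta(x_k)}\nrm{v_k}\le G/4$, so $F$ is $G$-Lipschitz. The vector $e_1$ is a subgradient of $\nrm\cdot_\infty$ at $h\one$, and $U$ is a signed permutation, so $g_k\in\partial F(x_k,z_0)$. Finally, $w_{2n}=w_0$ and $\sum_{k<2n}g_k=(0,2n\sigma)$.
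\end{proof}

With $K=2n$ and $\delta=1/2$, this run has $\nrm{E_{0,2n}}\asymp\tau S_{0,2n}$, which matches Theorem~\ref{thm:main}.

The oscillation term is attained too. In \eqref{eq:heis}, let $x\in\R^2$ and let $\Omega$ be a rotation by a right angle. Suppose $\tau\eta Gm\le1$. From $x=0$, take $m$ steps with velocity $\frac G4e_1$, and then $m$ steps with velocity $\frac G8(e_1+e_2)$. Let $g,g'$ be the two gradients given by \eqref{eq:line}. They have norm at most $G$, and each is a subgradient along its own leg of $F(w)=\max\{\ip g{w-w_m},\ip{g'}{w-w_m}\}$. The last coordinates of $g$ and of $\ell(w_0,w_{2m})$ vanish, and that of $g'$ has size $\tau\eta G^2m/64$. Thus $\nrm{E_{0,2m}}\ge\tau(\eta Gm)^2/64$, while $\osc_{0,2m}\le\eta G^2m$. This matches part (a), and also parts (b) and (c) once $m\ge\Lambda$.

\subsection{Contrast With Prior Analyses}

The theorem of \citet{gws} and the dual description of Mirror Descent by \citet{raskutti} both need a potential. For general metrics with bounded eigenvalues, \citet[Appendix B]{gws} prove linear convergence with exact gradients on smooth, strongly convex objectives. That argument needs every step to decrease $F$, which fails in our setting. \citet{jiang} study a different extension of Mirror Descent to manifolds, in which the relevant notion of convexity is geodesic.

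The closest results concern gradient descent on a reparametrized convex loss, which approximates \eqref{eq:ngd} for the induced metric. When this metric is a Hessian, \citet{ghai} and \citet{barakat} show that each step is close to a Mirror Descent step, and the latter obtain $O(\sqrt K)$ regret. \citet{barakat} also give a non-Hessian example with linear regret. The cause is a nonzero circulation, which also appears in \citet{soleymani}. Theorem~\ref{thm:main} measures how much circulation a single convex objective can produce. For a fixed reparametrized objective, \citet{fatkhullin} prove an $\tilde O(\epsilon^{-3})$ bound for the stochastic subgradient method under weak convexity. \citet{tyurin} report an oracle complexity of $\epsilon^{-2}$, up to a cubed logarithm, for bi-Lipschitz reparametrizations with Lipschitz Jacobian. Our results concern \eqref{eq:mmd}, allow any norm, constrain the derivatives of the metric only through its curl, and are tight including the logarithm.

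Several of our tools are borrowed. Bounding a line integral by deleting points goes back to \citet{young}. Earlier iterates are used as comparators by \citet{shamir}, and martingales whose variance is controlled by the quantity being estimated appear in \citet{harvey}. The Appendix adapts the moving comparator of \citet{zamani} and \citet{liu}, and compares with a point partway to the minimizer as in \citet{fatkhullin}. Theorem~\ref{thm:cycle} combines the maximum-of-coordinates objective of \citet{nemirovsky} with the logarithmic growth of triangular truncation on Hilbert-type matrices \citep{kwapien}.

\section{Potential-free Convergence}\label{sec:conv}

The area bound behind Theorem~\ref{thm:main} also carries the convergence guarantee of Mirror Descent over to general metrics. Suppose $F$ attains its minimum $F^*$ at $w^*$, and let $\mathcal L=\{w:F(w)\le F(w_0)\}$. We measure the size of the problem by $B>0$ and $\nu\in\{1,2\}$ such that
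\begin{equation}\label{eq:B}
D\big(w+\theta(w^*-w),\,w\big)\le\theta^\nu B\qquad\text{for all }w\in\mathcal L,\ \theta\in[0,1].
\end{equation}
With $v=w^*-w$, the left-hand side is $\int_0^\theta(\theta-t)\ip{H(w+tv)v}{v}\,dt$, which is convex in $\theta$ and zero at $\theta=0$. So we may take $\nu=1$ and $B=\sup_{w\in\mathcal L}D(w^*,w)$, with no upper bound on $H$. If $\ip{Hv}{v}\le\beta\nrm v^2$ and $\nrm{w-w^*}\le R$ on $\mathcal L$, we may take $\nu=2$ and $B=\beta R^2/2$.

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:B} and let $\kappa=(1+10^9\tau^2B)^{1/\nu}$. Suppose $100\,\kappa\,\eta G^2\Lambda\le\epsilon\le F(w_0)-F^*$. Then with probability at least $1-\delta$, the iterates of \eqref{eq:mmd} satisfy
\[
F(w_k)-F^*\le\epsilon\qquad\text{for all }k\text{ with }\quad\frac{36\,\kappa^{2-\nu}B}{\eta\epsilon}\le k\le K,
\]
and $F(w(t))-F^*\le2(F(w_0)-F^*)$ for all $t\le K\eta$.
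\end{theorem}

The proof is in Appendix~\ref{app:conv}. Taking $\eta^2=\kappa^{1-\nu}B/(G^2K\Lambda)$ gives the last-iterate bound
\[
F(w_K)-F^*\le100\,G\sqrt{\kappa^{3-\nu}B\Lambda/K}
\]
once the right-hand side is below the initial gap.

If $F$ has bounded level sets, a rate of order $\sqrt{\Lambda/K}$ therefore holds for \emph{every} $C^1$ metric tensor, including the example $I+ww^\top$ of \citet{gws}. To see this, replace $H$ by $\chi H+(1-\chi)I$, where $\chi$ is a smooth, compactly supported cutoff equal to $1$ near $\{F-F^*\le2(F(w_0)-F^*)\}$. The new metric satisfies the Assumptions for a multiple of the Euclidean norm. By the last claim of the theorem, the path never meets the modification.

\subsection{What Does the Missing Potential Cost?}

Consider all Euclidean instances, in all dimensions, with $I\preceq H\preceq3I$, curl at most $\tau$, a convex $G$-Lipschitz objective, exact subgradients, and $\mathcal L$ within distance $R$ of $w^*$. Let $K_\tau(\epsilon)$ be the least $K$ for which some constant stepsize ensures $\min_{k\le K}F(w_k)-F^*\le\epsilon$ on all of them. The classical analysis gives $K_0(\epsilon)\lesssim(GR/\epsilon)^2$ \citep{beck}. We use the best iterate here because the last iterate pays a logarithm even in the Euclidean geometry \citep{zamani}.

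\begin{corollary}\label{cor:tight}
There is an absolute constant $c>0$ such that, whenever $\tau R\ge1$ and $0<\epsilon\le cG/\tau$,
\[
K_\tau(\epsilon)\asymp\tau R\,\Big(\frac{GR}\epsilon\Big)^2\log\frac{GR}\epsilon.
\]
\end{corollary}
\begin{proof}
Let $y=\epsilon/(GR)$, so that $1\le\tau R\le c/y$. For the upper bound, apply Theorem~\ref{thm:conv} with $\nu=2$, $B=3R^2/2$, $\delta=1/2$ and $\eta=\epsilon/(100\kappa G^2\Lambda)$. The run is deterministic, so the conclusion holds surely. Since $\kappa\asymp\tau R$, it suffices that $K$ exceed a constant times $\tau R\,y^{-2}\log(16K^2)$. This holds for some $K\lesssim\tau R\,y^{-2}\log(1/y)$.

For the lower bound, suppose that $\eta$ and $K$ succeed on all instances. Put $s=\tau\eta G$ and let $s_0<1/2$ be a small absolute constant.

First suppose $s\ge s_0$. On the real line take $H=1$, $F(z)=G|z|$ and $z_0=\min\{R,\eta G/2\}\ge s_0/(2\tau)$. The iterates alternate between $z_0$ and $z_0-\eta G\le-z_0$. For $c<s_0/2$ their error always exceeds $\epsilon$, a contradiction.

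So $s<s_0$. Use Theorem~\ref{thm:cycle} with $n=\lceil1/s\rceil$ and $z_0=R/2$. Since $1/\tau\le R$, every $(x,z)\in\mathcal L$ satisfies
\[
|z|-\frac R2\le\frac{\eta G^2}{16\sigma}\lesssim\frac R{\log n},\qquad
\nrm x\le\sqrt n\Big(\frac{\eta G}8+\frac{\sigma R}G\Big)\lesssim Rs\sqrt n\log n.
\]
For small $s_0$, this places $\mathcal L$ in the ball of radius $R$. All iterates, and all their convex combinations, have error at least $\sigma R/2$. Hence $s\log(1/s)\lesssim y$. For small $c$ this implies $s\lesssim y/\log(1/y)$.

Finally, take $H=1$, $F(z)=2\epsilon|z|/R$ and $z_0=R$. The iterates must travel a distance $R/2$ in steps of length $2\eta\epsilon/R$. So
\[
K\ge\frac{R^2}{4\eta\epsilon}=\frac{\tau R}{4sy}\gtrsim\tau R\,y^{-2}\log(1/y).\qedhere
\]
\end{proof}

\subsection{Would Natural Gradient Descent Do as Well?}

\citet{gws} argue that \eqref{eq:mmd} respects the geometry better than \eqref{eq:ngd}. Theorem~\ref{thm:conv} turns this into a separation, because \eqref{eq:ngd} has no guarantee in terms of curl and conditioning alone, however small the stepsize.

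\begin{proposition}
There is an absolute constant $\alpha\in(0,1]$ such that for all $\eta,G,z_0>0$ the following holds. For some smooth metric on $\R^2$ with zero curl and $I\preceq H\preceq3I$, the iterates of \eqref{eq:ngd} on $F(x,z)=\frac G2|x|+\frac{\alpha G}4|z|$ from $(\eta G/8,z_0)$ have $z_k=z_0$ for all $k$.
\end{proposition}
\begin{proof}
Fix a smooth function $\chi$, compactly supported in the open unit disc and equal to $xz$ near the origin. Let $\alpha=1/\sup\nrm{\nabla^2\chi}_{\mathrm{op}}$. With $h=\eta G/8$ and $w_\pm=(\pm h,z_0)$, let $H$ be the Hessian of
\[
\nrm w^2+\alpha h^2\Big(\chi\big(\tfrac{w-w_+}h\big)-\chi\big(\tfrac{w-w_-}h\big)\Big).
\]
The two bumps have disjoint supports, so $I\preceq H\preceq3I$. The matrix $H(w_\pm)$ has diagonal entries $2$ and off-diagonal entries $\pm\alpha$. Thus $H(w_\pm)^{-1}\nabla F(w_\pm)=(\pm G/4,0)$, and \eqref{eq:ngd} alternates between $w_+$ and $w_-$.
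\end{proof}

\section{Summary}

We showed that the equivalence between Mirror Descent and partially discretized gradient flow is the zero-curl case of an estimate for general metrics. On convex objectives this estimate is tight up to a constant, and so is the resulting iteration complexity for well-conditioned metrics. Our analysis assumes a constant stepsize and bounded stochastic gradients, and we did not optimize the numerical constants. The lower bound uses a dimension that grows as $\epsilon\to0$. We do not know whether the logarithm persists in fixed dimension or with varying stepsizes.

\appendix
\section*{Appendix}

\section{Convergence for General Metrics}\label{app:conv}

We prove Theorem~\ref{thm:conv}. The change of units in Section~\ref{sec:main} divides $B$ by $\eta^2G^2$ and $\epsilon$ by $\eta G^2$, and preserves $\kappa$. So we again take $\eta=G=1$. Set $\theta=1/\kappa$. We first prove a last-iterate bound on windows where Lemma~\ref{lem:key} applies, and then chain such windows together.

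Fix $0\le a<b\le K$ and a comparator
\begin{equation}\label{eq:u}
u=w_a\qquad\text{or}\qquad u=w_a+\theta(w^*-w_a).
\end{equation}
Let $m_k=b-k+1$ and $\rho_k=2/(m_k+1)$. Define anchors $z_\star=u$ and $z_i=w_i$ for $a\le i<b$. Define deterministic probability vectors on their indices as follows: $\mu_a$ is the point mass at $\star$, and $\mu_{k+1}$ is $(1-\rho_k)\mu_k$ plus a mass $\rho_k$ at $k$. With $n=b-a$, induction on $k$ gives
\begin{equation}\label{eq:mu}
\mu_k(\star)=\frac{m_k(m_k+1)}{(n+1)(n+2)},\qquad\mu_k(i)=\frac{2m_k(m_k+1)}{(m_i-1)m_i(m_i+1)}\quad(a\le i<k).
\end{equation}
For $a\le k<b$, the vector $v_k=\rho_k\sum_i\mu_k(i)(z_i-w_k)$ is $\mathcal F_k$-measurable. Here and below, sums over $i$ include $\star$. Let $\mathcal E'$ be the event that
\begin{equation}\label{eq:conc2}
\sum_{k=a}^{b-1}\Big(\ip{\xi_k}{v_k}-\tfrac14\nrm{v_k}^2\Big)\le2\Lambda
\end{equation}
for all $a,b$ and both choices in \eqref{eq:u}. By \eqref{eq:conc} with $\lambda=1/2$ and a union bound, $\Pr(\mathcal E')\ge1-\delta/4$. From now on we work on $\mathcal E\cap\mathcal E'$.

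\begin{lemma}\label{lem:last}
Suppose $\Theta\ge\max\{\osc_{a,b},50\Lambda\}$, $\tau\sqrt{n\Theta}\le10^{-4}$ and $\nrm{u-w_a}^2\le n\Theta$. Then
\[
F(w_b)\le F(u)+\frac{2D(u,w_a)}n+\frac\Theta4.
\]
\end{lemma}
\begin{proof}
In place of the divergence from an anchor to $w_k$, we use a sum along the path:
\[
P_k(\star)=D(u,w_a)+\sum_{j=a}^{k-1}J_u(w_j,w_{j+1}),\qquad P_k(i)=\sum_{j=i}^{k-1}J_{w_i}(w_j,w_{j+1}).
\]
Lemma~\ref{lem:key} applies to every subinterval of $[a,b]$. Together with \eqref{eq:area}, it gives $P_k(i)\ge D(w_i,w_k)-44\tau((k-i)\Theta)^{3/2}$. All of $w_a,\dots,w_b$ are within $5\sqrt{n\Theta}$ of every anchor, and $\frac12\nrm{w_a-u}\nrm{w_k-w_a}\le2n\Theta$. So \eqref{eq:area} and Lemma~\ref{lem:tri} for the triangle $u,w_a,w_k$ give $P_k(\star)\ge D(u,w_k)-65\tau(n\Theta)^{3/2}$.

Let $P_k=\sum_i\mu_k(i)P_k(i)$. We average the last two bounds with the weights \eqref{eq:mu}. Since $k-i\le m_i-1$, the average of the error terms is at most
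\[
m_k(m_k+1)\,\tau\Theta^{3/2}\Big(\frac{65}{\sqrt{n+1}}+88\sum_{m>m_k}m^{-3/2}\Big).
\]
Therefore
\begin{equation}\label{eq:P}
P_k\ge\frac12\sum_i\mu_k(i)\nrm{z_i-w_k}^2-m_k(m_k+1)\,\varepsilon_k,\qquad\varepsilon_k:=\frac{241\,\tau\Theta^{3/2}}{\sqrt{m_k}}.
\end{equation}

Now let $\phi_k=\sum_i\mu_k(i)F(z_i)$ and $\Phi_k=\phi_k+2P_k/m_k$. We have $\phi_{k+1}=\phi_k-\rho_k(\phi_k-F(w_k))$. Applying \eqref{eq:step} to each anchor, including the new anchor $w_k$,
\[
P_{k+1}\le(1-\rho_k)\big(P_k+\phi_k-F(w_k)+\ip{\xi_k}{v_k}/\rho_k\big)+2.
\]
Since $2(1-\rho_k)/m_{k+1}=\rho_k$, the terms $\phi_k-F(w_k)$ cancel in $\Phi_{k+1}$, and
\[
\Phi_{k+1}-\Phi_k\le-\frac{2P_k}{m_k(m_k+1)}+\ip{\xi_k}{v_k}+\frac4{m_{k+1}}
\le\ip{\xi_k}{v_k}-\frac14\nrm{v_k}^2+2\varepsilon_k+\frac4{m_{k+1}}.
\]
The second inequality uses \eqref{eq:P} and Jensen's inequality.

At the start, $\Phi_a=F(u)+2D(u,w_a)/(n+1)$. At the end, $m_b=1$, and the Lipschitz property gives $F(z_i)+\nrm{z_i-w_b}^2\ge F(w_b)-\frac14$. So \eqref{eq:P} yields $\Phi_b\ge F(w_b)-\frac14-4\varepsilon_b$. Summing the increments and using \eqref{eq:conc2},
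\[
F(w_b)\le F(u)+\frac{2D(u,w_a)}n+\Big(2\Lambda+4(1+\log n)+\frac14\Big)+241\,\tau\Theta^{3/2}\Big(4+2\sum_{m=2}^{n+1}m^{-1/2}\Big).
\]
The first bracket is at most $5\Lambda\le0.1\,\Theta$. The last term is at most $964\,\tau\Theta^{3/2}\sqrt{n+1}\le1400\,\Theta\,\tau\sqrt{n\Theta}\le0.14\,\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Write $\Delta_k=F(w_k)-F^*$.

\emph{One epoch.} Let $a<K$ satisfy $\epsilon/2\le\Delta_a\le\Delta_0$. Set
\[
\Theta=\theta\Delta_a\ge50\Lambda,\qquad u=w_a+\theta(w^*-w_a),\qquad n=\lceil8\theta^\nu B/\Theta\rceil.
\]
By convexity, $F(u)\le F(w_a)-\Theta$. By the Lipschitz property and \eqref{eq:B}, $\Theta^2\le\nrm{u-w_a}^2\le2\theta^\nu B$. As $\Theta\ge2$, this gives $\Theta\le\theta^\nu B$. Consequently
\begin{equation}\label{eq:n}
8\theta^\nu B\le n\Theta\le9\theta^\nu B,\qquad\tau^2n\Theta\le10^{-8},\qquad\nrm{u-w_a}^2\le n\Theta.
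\end{equation}
End the epoch at the first $b>a$ such that $\Delta_b\le\Delta_a-\Theta/2$ or $b=\min\{a+n,K\}$. We claim that
\begin{equation}\label{eq:rise}
\Delta_k\le\Delta_a+\Theta/4\le\tfrac54\Delta_a\qquad\text{for }a\le k\le b.
\end{equation}
Indeed, if this holds for all indices in $[a,k)$, then $\osc_{a,k}\le\Theta$ by the stopping rule. Lemma~\ref{lem:last} on $[a,k]$ with comparator $w_a$ then proves it for $k$.

If $b=a+n$, then Lemma~\ref{lem:last} with comparator $u$ gives $\Delta_b\le\Delta_a-\Theta+\Theta/4+\Theta/4$. So the epoch ends with $\Delta_b\le(1-\theta/2)\Delta_a$, unless it is cut off at $b=K<a+n$.

\emph{Reaching error $\epsilon/2$.} Start at time $0$, and run consecutive epochs as long as they start before $K$ with a gap of at least $\epsilon/2$. The starting gaps decrease geometrically. By \eqref{eq:n}, the values of $n$ for these epochs add up to at most
\[
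9\theta^{\nu-1}B\cdot\frac2\epsilon\sum_{j\ge0}(1-\theta/2)^j=\frac{36\,\kappa^{2-\nu}B}\epsilon=:k_0.
\]
If $k_0\le K$, no epoch is cut off, and so $\Delta_s<\epsilon/2$ for some $s\le k_0$.

\emph{Staying below $\epsilon$.} Suppose that $\Delta_s<\epsilon/2$ and $\Delta_k>\epsilon$ for some $s<k\le K$. Let $a-1$ be the last index before $k$ with a gap below $\epsilon/2$. Since $\epsilon\ge200$, we have $\epsilon/2\le\Delta_a\le\epsilon/2+1\le2\epsilon/3$, and in particular $a<k$. Run consecutive epochs from $a$ until one of them contains $k$. Each starts with a gap in $[\epsilon/2,2\epsilon/3]$, so \eqref{eq:rise} gives $\Delta_k\le5\epsilon/6$. This contradiction proves the first claim of the theorem.

We have also shown that $\Delta_k\le\frac54\Delta_0$ until the gap first falls below $\epsilon/2$, and that $\Delta_k\le\epsilon\le\Delta_0$ afterwards. Within a step, $F(w(t))$ changes by at most $1\le\Delta_0/200$. This proves the second claim.
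\end{proof}

\begin{thebibliography}{19}

\bibitem[Amari(1998)]{amari}
S.-I. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation}, 1998.

\bibitem[Ay and Amari(2015)]{ay}
N. Ay and S.-I. Amari. A novel approach to canonical divergences within information geometry. \emph{Entropy}, 2015.

\bibitem[Barakat et~al.(2026)]{barakat}
A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

\bibitem[Beck and Teboulle(2003)]{beck}
A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 2003.

\bibitem[Fatkhullin et~al.(2024)]{fatkhullin}
I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

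\bibitem[Ghai et~al.(2022)]{ghai}
U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Gunasekar et~al.(2020)]{gws}
S. Gunasekar, B. Woodworth, and N. Srebro. Mirrorless mirror descent: A natural derivation of mirror descent. arXiv:2004.01025, 2020.

\bibitem[Harvey et~al.(2019)]{harvey}
N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{Conference on Learning Theory}, 2019.

\bibitem[Jiang et~al.(2026)]{jiang}
J. Jiang, L. Shi, and J. Tan. Mirror descent on Riemannian manifolds. arXiv:2603.17527, 2026.

\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kwapien}
S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 1970.

\bibitem[Liu and Zhou(2024)]{liu}
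Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \emph{International Conference on Learning Representations}, 2024.

\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky}
A. Nemirovsky and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Raskutti and Mukherjee(2015)]{raskutti}
G. Raskutti and S. Mukherjee. The information geometry of mirror descent. \emph{IEEE Transactions on Information Theory}, 2015.

\bibitem[Shamir and Zhang(2013)]{shamir}
O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Soleymani et~al.(2026)]{soleymani}
A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

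\bibitem[Tyurin et~al.(2026)]{tyurin}
A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

\bibitem[Young(1936)]{young}
L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica}, 1936.

\bibitem[Zamani and Glineur(2025)]{zamani}
M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM Journal on Optimization}, 2025.

\bibitem[Zygmund(1959)]{zygmund}
A. Zygmund. \emph{Trigonometric Series}, volume I. Cambridge University Press, second edition, 1959.

\end{thebibliography}

\end{document}
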